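# EXACT RATES AND LIMIT DISTRIBUTIONS OF CROSS-VALIDATED BANDWIDTHS FOR NONPARAMETRIC CONDITIONAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin & Racine (2013) choose the bandwidths of a kernel conditional cumulative distribution function (CDF) estimator by cross-validation. With $q$ continuous covariates, they show that the response bandwidth $\hat h_0$, multiplied by $n^{1/(q+4)}$, converges to a constant. The constant can be zero, which leaves both the order and the optimality of $\hat h_0$ undetermined. We study this case for independent data, a scalar response and relevant mixed covariates, under conditions of the type they use. If a certain Lagrange multiplier is positive, the exact order is $n^{-2/(q+4)}$. If it is zero, the order is $n^{-4/(3q+12)}$, given smoother kernels and weights and a nonsingular Hessian. In both cases we find the constant and show that the ratio of $\hat h_0$ to the risk-minimizing bandwidth tends to one. Under the additional conditions, and strict complementarity for the discrete bandwidths, we derive the joint limit distribution of all bandwidths and show that the excess risk has order $1/n$. When the multiplier is positive and the bias functions are linearly independent, cross-validating a signed response bandwidth gives a strictly smaller first-order risk than the best ordinary bandwidths.

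## 1. Introduction

Smoothing the response in a CDF estimator adds bias and lowers variance, but the variance reduction is of second order (Azzalini (1981)). Bowman, Hall & Prvan (1998) developed cross-validation for this trade-off in the unconditional case. With one continuous covariate, the error expansions are studied by Hansen (2004), who proposes a plug-in rule, and for censored data by Peláez, Cao & Vilar (2022). The observation that the best response bandwidth can be as small as $n^{-2/5}$ belongs to this literature. We claim no novelty for minimizing the approximate risk with one covariate.

Li, Lin & Racine (2013), henceforth LLR, cross-validate the mixed-data estimator of Li & Racine (2008). Put $\delta=n^{-1/(q+4)}$. Their main result, Theorem 2.2, says that $\hat h_s/\delta$ and $\hat\lambda_s/\delta^2$ converge in probability to constants. For the response and the discrete covariates the constants are only known to be non-negative.

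Two questions remain. The first is whether cross-validation finds the right response bandwidth when $\hat h_0/\delta\to0$. This case includes the location models of Section 5. The effect of $h_0$ then lies inside the remainder of the first-order expansion, so that expansion gives no answer.

The second question is how far the selected bandwidths lie from the best ones. In regression, Härdle, Hall & Marron (1988) obtain the relative rate $n^{-1/10}$ for one covariate, and Li & Racine (2004) obtain rates for several covariates and mixed data. Barreiro-Ures, Cao & Francisco-Fernández (2021) give a normal limit for a linearized univariate criterion. These problems involve no response bandwidth.

We answer both questions by controlling derivatives of the criterion, including its random denominators, with errors that shrink with $h_0$. Section 2 finds the three possible orders of $\hat h_0$. Section 3 gives limit distributions under additional regularity. Section 4 introduces the signed bandwidth, and Section 5 shows that all three orders occur. The appendices contain the proofs.

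## 2. Conditional CDF Bandwidth Selection: Exact Rates

### 2.1. The estimators and the criterion

Let $x=(x^c,x^d)$ have $q\ge1$ continuous and $r\ge0$ discrete components. Each discrete variable takes finitely many consecutive integer values. Put $\ell_s(u,v)=|u-v|$ for an ordered variable and $\ell_s(u,v)=\mathbf I(u\ne v)$ for an unordered one. With $W(v)=\prod_{s=1}^q w(v_s)$ and $0^0=1$, the covariate kernel is

$$K_\gamma(x_j,x)=\frac1{h_1\cdots h_q}W\Big(\frac{x_j^c-x^c}{h}\Big)\prod_{s=1}^r\lambda_s^{\ell_s(x^d_{js},x^d_s)}.$$

Here $\gamma$ collects all bandwidths. Write $\mathbf I_j(y)=\mathbf I(y_j\le y)$ and $G(v)=\int_{-\infty}^v w$. LLR treat the scalar response in three ways:

- (a) $G_j=\mathbf I_j$.
- (b) For continuous $Y$, $G_j(y)=G((y-y_j)/h_0)$, with $G_j=\mathbf I_j$ if $h_0=0$.
- (c) For discrete $Y$, $G_j(y)=\sum_{z\le y}\lambda_0^{\ell_0(y_j,z)}$.

The leave-one-out estimator is

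$$\hat F_{-i}=\frac{\sum_{j\ne i}G_jK_\gamma(x_j,x_i)}{\sum_{j\ne i}K_\gamma(x_j,x_i)},\qquad 0/0=0.$$

Let $\mathcal M(x)$ and $M(y)$ be weights, and put $\langle u,v\rangle=\int uvM\,dy$, with norm $\|\cdot\|$. Integrals over discrete variables are sums. Define

$$CV(\gamma)=\frac1n\sum_i\mathcal M(x_i)\|\mathbf I_i-\hat F_{-i}\|^2,\qquad R(\gamma)=E\big[\mathcal M(x_1)\|\hat F_{-1}-F(\cdot|x_1)\|^2\big].$$

Thus $R$ is the exact weighted integrated mean squared error of the estimator based on $n-1$ observations.

Fix any $0<c<1/(q+4)$. Let $\Gamma_n$ be the set of $\gamma$ with all components in $[0,n^{-c}]$ and $nh_1\cdots h_q\ge n^c$. Let $\hat\gamma$ minimize $CV$ over $\Gamma_n$; it exists with probability tending to one. Let $\gamma^*$ minimize $R$ over $\Gamma_n$. If that infimum is not attained, take any point whose risk is within $n^{-10}$ of it.

Subscripts $0$ and $s$ on $F$ and on the design density $f$ denote derivatives in $y$ and $x_s^c$. With $\kappa_2=\int v^2w$, the bias functions for the covariates are

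$$B_s=\frac{\kappa_2}2\Big(F_{ss}+\frac{2F_sf_s}{f}\Big)\quad(1\le s\le q),$$

$$B_{q+s}=\sum_z\{F(y|x^c,z)-F(y|x)\}\frac{f(x^c,z)}{f(x)}\quad(1\le s\le r).$$

The sum runs over $z$ that differ from $x^d$ only in component $s$, with $\ell_s=1$. For the response, $B_0=\kappa_2F_{00}/2$ in case (b) and $B_0=\sum_{z\le y}P(\ell_0(Y,z)=1|x)$ in case (c). With $\nu_0=\int W^2$ and $C_w=2\int vGw=\int G(1-G)$, put

$$A_{st}=E[\mathcal M(X)\langle B_s,B_t\rangle],\qquad V=\nu_0\iint F(1-F)M\mathcal M\,dy\,dx,$$

and, in case (b), $\Omega=\nu_0C_w\iint F_0M\mathcal M\,dy\,dx$.

Rescale the bandwidths by $\theta_s=h_s^2/\delta^2$ and $\theta_{q+s}=\lambda_s/\delta^2$. The coordinate $\theta_0$ is $h_0^2/\delta^2$ in case (b), is $\lambda_0/\delta^2$ in case (c), and is absent in case (a). We call a rescaled $\lambda_s$, including $\lambda_0$, a *discrete coordinate*. The first-order risk is $\delta^4\chi(\theta)$, where

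$$\chi(\theta)=\theta'A\theta+V\Pi(\theta),\qquad \Pi(\theta)=(\theta_1\cdots\theta_q)^{-1/2}.$$

The function $\chi$ is convex on $\mathcal O=\{\theta\ge0:\theta_1\cdots\theta_q>0\}$.

**Condition 1.** *The data are i.i.d. The weights are non-negative and bounded, $M$ is integrable, and $\mathcal M$ has compact support $S$, on which $f>0$. For $x^c$ in a neighbourhood of the projection of $S$, and all $x^d$ and $y$, both $f$ and $F$ have bounded continuous derivatives up to order three in $x^c$. In case (b) this holds jointly in $(y,x^c)$.*

**Condition 2.** *$w$ is a symmetric, Hölder continuous density supported in $[-1,1]$.*

**Condition 3.** *$\chi$ has a unique minimizer $\theta^0$ on $\mathcal O$.*

These correspond to LLR's Condition 1, (16) and (B.10). Condition 3 rules out irrelevant covariates. The next condition is used only where stated, and requires no further derivatives of $f$ or $F$.

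**Condition 4.** *$w''$ exists and is Lipschitz on $\mathbb R$, $\mathcal M$ is Lipschitz in $x^c$, and $H=\nabla^2\chi(\theta^0)$ is nonsingular. In case (b), $M$ has bounded variation.*

The following is LLR's result in our notation. We recover it as a first step.

**Theorem 2.1.** *Under Conditions 1–3, $\hat\theta\xrightarrow{p}\theta^0$ and $\theta^*\to\theta^0$.*

### 2.2. The response bandwidth

Consider case (b), and write $\partial_s=\partial/\partial\theta_s$. Define

$$\rho=\partial_0\chi(\theta^0)=2(A\theta^0)_0,\qquad \omega=\Omega\,\Pi(\theta^0).$$

The number $\rho$ is the multiplier of the constraint $\theta_0\ge0$, so $\rho\ge0$ and $\rho\theta_0^0=0$. Exactly one of three regimes holds:

$$\text{I: }\theta_0^0>0;\qquad \text{II: }\theta_0^0=\rho=0;\qquad \text{III: }\rho>0.$$

In regime II put

$$\mathcal C=\{t:\ t'\nabla\chi(\theta^0)=0,\ \ t_s\ge0\text{ whenever }\theta_s^0=0\},\qquad \Delta=\min\{t'Ht:\ t\in\mathcal C,\ t_0=1\}.$$

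Our main result is as follows.

**Theorem 2.2.** *In case (b), assume Conditions 1–3, and in regime II also Condition 4. Then*

$$\begin{aligned}
n^{1/(q+4)}\hat h_0&\xrightarrow{p}(\theta_0^0)^{1/2}&&\text{in regime I},\\
n^{4/(3q+12)}\hat h_0&\xrightarrow{p}\{\omega/(2\Delta)\}^{1/3}&&\text{in regime II},\\
n^{2/(q+4)}\hat h_0&\xrightarrow{p}\omega/(2\rho)&&\text{in regime III}.
\end{aligned}$$

*Each limit is finite and strictly positive, and $h_0^*$ has the same limit. Hence $\hat h_0/h_0^*\xrightarrow{p}1$. In regime III, replacing $\hat h_0$ by zero raises $R(\hat\gamma)$ by $\delta^6\{\omega^2/(4\rho)+o_p(1)\}$.*

Both theorems are proved in Appendix A. The first line restates Theorem 2.1. In the other two regimes that theorem gives only $\hat h_0=o_p(\delta)$.

LLR normalize $\hat h_0$ by $n^{1/(q+4)}$ in their Theorem 2.2. Their Theorem 3.1, with all covariates relevant, uses $n^{2/(q+4)}$ instead. The first normalization gives a finite positive limit only in regime I, and the second only in regime III.

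## 3. Conditional CDF Bandwidth Selection: Limit Distributions

We return to all three cases (a)–(c) and impose strict complementarity on the discrete coordinates. It is not imposed on $h_0$.

**Condition 5.** *Each discrete coordinate with $\theta_s^0=0$ has $\partial_s\chi(\theta^0)>0$.*

Put $\epsilon=\delta^{q/2}=n^{-q/(2q+8)}$ and $J=\{s:\partial_s\chi(\theta^0)=0\}$. Let $\pi_s=1/(2\theta_s^0)$ for $1\le s\le q$, and $\pi_s=0$ otherwise. Define $\mathsf K=W*W-2W$ and $\mathsf K_s(v)=\partial\{v_s\mathsf K(v)\}/\partial v_s$, and set

$$\Lambda=\iiint\{F(y\wedge y'|x)-F(y|x)F(y'|x)\}^2M(y)M(y')\mathcal M(x)^2\,dy\,dy'\,dx,$$

$$\Sigma_{st}=2\Lambda\,\Pi(\theta^0)\,\pi_s\pi_t\int\mathsf K_s\mathsf K_t\qquad(1\le s,t\le q).$$

Let $Z=(Z_s)_{s\in J}$ have $(Z_1,\dots,Z_q)\sim N(0,\Sigma)$ and all other components zero. Let $\tilde H=H_{JJ}$, except that in regime II we add $\Delta/2$ to its $(0,0)$ entry. Put $U=-\tilde H^{-1}Z$.

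**Theorem 3.1.** *Under Conditions 1–5, the following hold jointly.*

*(i) $\epsilon^{-1}(\hat\theta-\theta^*)_J\xrightarrow{d}U$. With probability tending to one, every discrete coordinate of $\hat\theta$ outside $J$ is exactly zero.*

*(ii) $n\{R(\hat\gamma)-\inf_{\Gamma_n}R\}\xrightarrow{d}\frac12U'\tilde HU$, and the limit is positive almost surely.*

*(iii) In case (b),*

$$\epsilon^{-1}\Big(\frac{\hat h_0}{h_0^*}-1\Big)\xrightarrow{d}
\begin{cases}
U_0/(2\theta_0^0)&\text{in regime I},\\
-\pi_1U_1/3&\text{in regime II with }q=1,\\
-\sum_{s\in J}(H_{0s}/\rho+\pi_s)U_s&\text{in regime III},
\end{cases}$$

*and these limits have positive variance. In regime II with $q\ge2$,*

$$n^{(3q-4)/(6q+24)}\Big(\frac{\hat h_0}{h_0^*}-1\Big)\xrightarrow{d}\tfrac12(2\Delta/\omega)^{2/3}U_0,$$

*where the limit may be degenerate.*

The proof is in Appendix B. In regime III the response bandwidth is selected with relative error of order $\epsilon$, as in regime I, although it has no first-order effect on the risk. A discrete response behaves differently: when its multiplier is positive, cross-validation does not smooth it at all, with probability tending to one.

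## 4. Signed Response Bandwidths

In regime III, smoothing the response reinforces the bias from smoothing the covariates, which suggests reversing its direction. For $h_0<0$ define

$$G_j(y)=2\mathbf I_j(y)-G\big((y-y_j)/|h_0|\big).$$

Cancelling bias by linear combinations of kernel estimators is an old device (Schucany & Sommers (1977)). Here cross-validation chooses both the sign and the amount. Let $\hat\gamma^\pm$ minimize $CV$ over $\Gamma_n$ enlarged to allow $|h_0|\le n^{-c}$. Let $\chi^\pm$ be the minimum of $\chi$ when $\theta_0$ ranges over $\mathbb R$.

**Theorem 4.1.** *In case (b), assume Conditions 1–3 and that $A$ is positive definite. Then*

$$\frac{R(\hat\gamma^\pm)}{\inf_{\Gamma_n}R}\xrightarrow{p}\frac{\chi^\pm}{\chi(\theta^0)}\le1-\frac{\rho^2}{4A_{00}\chi(\theta^0)}.$$

*The limit is below one exactly in regime III. In that regime, if $q=1$ and $r=0$, it equals $\{1-A_{01}^2/(A_{00}A_{11})\}^{1/5}$.*

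The signed estimate need not be monotone. Projecting it in $\|\cdot\|$ onto the non-decreasing $[0,1]$-valued functions cannot increase its error, because that set is closed, convex and contains $F(\cdot|x)$.

## 5. Examples

Let $u$ be independent of $X$, with a smooth, compactly supported density $\varphi$. Let $M$ be the indicator of a bounded interval containing the support of $Y$ given $X=x$ for every $x\in S$.

**Proposition 5.1.** *(i) Let $Y=m(X)+u$, with $m$ three times continuously differentiable in $x^c$. Under Conditions 1–3, the model is in regime III.*

*(ii) Let $X$ be uniform on $[-1,1]$, let $\varphi$ be symmetric, and let $Y=\alpha X+e^{-X^2}u$. Let $\mathcal M$ be Lipschitz, positive at zero, and supported sufficiently near zero. Then $A$ is positive definite. There is $\alpha_*>0$ such that regimes I, II and III hold for $|\alpha|<\alpha_*$, $|\alpha|=\alpha_*$ and $|\alpha|>\alpha_*$, respectively.*

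Theorem 4.1 and Proposition 5.1 are proved in Appendix B.

## 6. Conclusion

Under the stated conditions, cross-validation finds the order and the constant of the best response bandwidth without being told which regime holds. In regime III the first-order optimal risk can be lowered by allowing a sign, provided $A$ is positive definite. We have not treated irrelevant covariates, vector responses, dependent data or LLR's summation form of the criterion.

## Appendix A: Proofs of Theorems 2.1 and 2.2

The following conventions apply in both appendices.

(1) Put $F_i=F(\cdot|x_i)$, $\mathcal M_i=\mathcal M(x_i)$, $\xi_i=\mathbf I_i-F_i$ and $\eta_j=G_j-E[G_j|x_j]$. Put $g(x)=E[G_j|x_j=x]-F(\cdot|x)$, $\sigma^2(x)=E[\|\eta_j\|^2|x_j=x]$ and $\beta(x)=\delta^2\sum_s\theta_sB_s(\cdot|x)$. Terms containing $h_0$ are zero in cases (a) and (c). The unit vector in coordinate $0$ is $\mathbf e_0$.

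(2) Put $N=(n-1)h_1\cdots h_q$, $\zeta=\delta^2\sum_s|\theta_s|$, $a=\zeta+N^{-1/2}$ and $\bar a=\zeta^{1/2}+N^{-1/2}$. On $\Gamma_n$, $a=O(\bar a)$ and $\bar a=O(n^{-c/2})$. Let $\Theta\subset\mathcal O$ be the intersection of $\{\theta\ge0\}$ with a small closed cube centred at $\theta^0$. For large $n$ it corresponds to a subset of $\Gamma_n$. On $\Theta$, $a\asymp N^{-1/2}\asymp\delta^2$ and $\bar a\asymp\delta$. Note that $n^{-1/2}=\epsilon\delta^2$.

(3) Put $D_s=\partial_s$, except that $D_0=\theta_0\partial_0=\frac12h_0\,\partial/\partial h_0$ in case (b). On $\Gamma_n$, $D$ is the identity. On $\Theta$ it may also be $D_0$ in case (b), and under Condition 4 it may be any product of at most two $D_s$. A *response derivative* is a $D$ containing $D_0$ in case (b). Put $m_D=\theta_0+h_0$ for response derivatives and $m_D=1$ otherwise.

(4) Write $|X|_p=(E|X|^p)^{1/p}$. The relation $X\prec b$ means that $|X|_p\le n^{o(1)}b$ for each fixed $p$, uniformly in bandwidths, indices and $y$. It is preserved by products and by maxima over polynomially many variables. For a function of $y$ it implies the same bound on $\|\cdot\|$. Only observations with $x^c$ within $O(n^{-c})$ of the projection of $S$ enter the criterion, and bounds are asserted only for these. Bounds involving $1/f(x_i)$ are asserted on $\{x_i\in S\}$.

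(5) For $j\ne i$ put $k_{ij}=K_\gamma(x_j,x_i)/(n-1)$, and put $k_{ii}=0$. Let $\hat f_i=\sum_jk_{ij}$. Let $\iota_{ij}$ indicate that $|x^c_{is}-x^c_{js}|\le h_s$ for all $s$. Then

$$|Dk_{ij}|\le C\iota_{ij}/N,\quad\text{with an extra factor }\zeta\text{ if }x_i^d\ne x_j^d.\tag{A.1}$$

**Moment inequalities.** Suppose that, given $x_i$, the variables $X_j$, $j\ne i$, are independent with $|X_j|\le b\iota_{ij}/N$. Rosenthal's (1970) inequality bounds the $p$th moment of their centred sum by $C_p\{\sum E|X_j|^p+(\sum EX_j^2)^{p/2}\}$ for $p\ge2$. Since $P(\iota_{ij}=1|x_i)\le CN/n$, we get

$$\sum_j(X_j-E[X_j|x_i])\prec bN^{-1/2},\qquad \sum_j\iota_{ij}\prec N.\tag{A.2}$$

For martingale differences and $p\ge2$, Burkholder's (1973) inequality and Minkowski's inequality give

$$\Big|\sum_jX_j\Big|_p^2\le C_p\sum_j|X_j|_p^2.\tag{A.3}$$

Applying (A.3) twice gives the same inequality for $\sum_{j\ne l}X_{jl}$, when each $X_{jl}$ is a function of independent observations $j,l$ and is centred in each. Applying it to a Doob martingale gives $|X-EX|_p^2\le C_p\sum_k|X-X^{(k)}|_p^2$, where $X^{(k)}$ has observation $k$ replaced by an independent copy.

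**The random denominator.** Choose a smooth $\phi\ge0$ on $[0,\infty)$, bounded and with bounded derivatives, such that $\phi(t)=1/t$ for $t\ge\frac12\min_Sf$. Put

$$p_{ij}=\phi(\hat f_i)k_{ij},\qquad e_i=\sum_jp_{ij}(G_j-F_i),\qquad T=\frac1n\sum_i\mathcal M_i\{\|e_i\|^2-2\langle e_i,\xi_i\rangle\}.$$

Since $\sum_jp_{ij}\le C$, the variable $T$ is bounded and is Lipschitz in $h_0$, with non-random constants independent of $n$. Write $\hat\Psi=\delta^{-4}T$, $\Psi=E\hat\Psi$ and $\mathcal E=\hat\Psi-\Psi$.

Lemma A.3 below establishes

$$\hat f_i-f(x_i)\prec a,\qquad ET-\delta^4\chi\prec a^2\bar a,\qquad T-ET\prec n^{-1/2}a\qquad\text{on }\Gamma_n,\tag{A.4}$$

$$D(\Psi-\chi+h_0\Omega\Pi)\prec\delta m_D,\qquad D\mathcal E\prec\epsilon m_D\qquad\text{on }\Theta.\tag{A.5}$$

Under Condition 4 it also gives, on $\Theta$,

$$D\mathcal E\prec\begin{cases}\epsilon h_0&\text{for a response derivative},\\ \epsilon\delta&\text{if }D\text{ involves a discrete coordinate}.\end{cases}\tag{A.6}$$

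In each of these bounds, the supremum over bandwidths of the absolute ratio of the two sides is $\prec1$. For response derivatives the supremum is over $h_0\ge n^{-2}$.

**Proof of Theorem 2.1.** Suppose $0\ne t\ge0$ and $t'At=0$. Then $At=0$ and $\chi(\theta^0+t)\le\chi(\theta^0)$, contradicting Condition 3. Comparison with $\theta^0/2$ similarly shows that $V>0$. Therefore $\delta^4\chi\asymp a^2$ on $\Gamma_n$.

By (A.4), outside an event of probability $O(n^{-10})$, we have $\phi(\hat f_i)=1/\hat f_i$ for all $\gamma\in\Gamma_n$ and all $x_i\in S$. Then $CV-T$ does not depend on $\gamma$. Also $ET=E\mathcal M_1\|e_1\|^2$, so $R=ET+O(n^{-10})$ uniformly.

Since $n^{-1/2}/a\le(N/n)^{1/2}\le n^{-c/2}$, (A.4) gives

$$\sup_{\Gamma_n}|\hat\Psi/\chi-1|\xrightarrow{p}0,\qquad \sup_{\Gamma_n}|\delta^{-4}R/\chi-1|\to0.\tag{A.7}$$

By convexity and Condition 3, the infimum of $\chi$ outside any neighbourhood of $\theta^0$ exceeds $\chi(\theta^0)$. The result follows. □

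**Proof of Theorem 2.2.** The preceding proof shows that $A_{00}>0$. Since $F_0\ge0$, we have $F_{00}=0$ wherever $F_0=0$. Hence $\Omega>0$. Under Condition 4, $H$ is positive definite, so $\Delta>0$.

*Step 1: a substitute for $\theta^*$.* Let $\theta^\dagger$ minimize $\Psi^\dagger=\Psi+n^{-2}|\theta-\theta^*|^2$ over $\Theta$. Since $\Psi(\theta^*)-\min_\Theta\Psi=O(n^{-9})$, we have $|\theta^\dagger-\theta^*|=o(n^{-3})$. We may therefore use $\theta^\dagger$ in place of $\theta^*$, here and in Theorem 3.1.

Let $(\Phi,\vartheta)$ denote either $(\hat\Psi,\hat\theta)$ or $(\Psi^\dagger,\theta^\dagger)$. In the random case we work on events whose probability tends to one. By (A.5), uniformly on $\Theta\cap\{h_0\ge n^{-2}\}$,

$$D_0\Phi=\theta_0\{\partial_0\chi(\theta)+o(1)\}-\tfrac12h_0\{\Omega\Pi(\theta)+o(1)\}.\tag{A.8}$$

Under Condition 4, (A.6) lets us replace the first $o(1)$ by $O(\delta^{0.9})$.

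*Step 2: the response bandwidth is positive.* We have $\theta_0/h_0=h_0/\delta^2$. So for small constants $c_1,c_2>0$, (A.8) gives $\partial\Phi/\partial h_0\le-c_2$ whenever $n^{-2}\le h_0\le2c_1\delta^2$. Over $0\le h_0\le n^{-2}$, $\Phi$ varies by at most $C\delta^{-4}n^{-2}=o(\delta^2)$. Every point with $h_0\le c_1\delta^2$ is therefore improved by moving $h_0$ to $2c_1\delta^2$.

It follows that (A.8) applies at $\vartheta$ and that $D_0\Phi(\vartheta)=0$. That is,

$$\partial_0\chi(\vartheta)+o(1)=\mu,\qquad\text{where }\mu=\frac{\delta\omega}{2\vartheta_0^{1/2}}\{1+o(1)\}.\tag{A.9}$$

Under Condition 4 the error on the left is $O(\delta^{0.9})$.

*Step 3: regimes I and III.* Regime I follows from Theorem 2.1. In regime III, (A.9) gives $\mu\to\rho$, so $\delta\vartheta_0^{1/2}\sim\delta^2\omega/(2\rho)$.

Equation (A.8) also holds for $\Psi$. Integrate it in $h_0$, holding the other selected bandwidths fixed. The change in $\Psi$ between $h_0=0$ and $\hat h_0$ is

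$$\rho\hat\theta_0-\omega\hat h_0+o_p(\delta^2)=-\delta^2\{\omega^2/(4\rho)+o_p(1)\}.$$

This proves the last assertion of the theorem.

*Step 4: reduction of regime II to a convex program.* Now (A.9) gives $\mu\to0$. For $s\ge1$, $\partial_s\Phi(\vartheta)$ is non-negative, and it vanishes if $\vartheta_s>0$.

If $q\ge2$ then $\epsilon\le\delta$, so (A.5) gives $\partial_s\Phi=\partial_s\chi+O(\delta^{0.9})$ for all $s\ge1$. Together with (A.9), these are the Kuhn–Tucker conditions showing that

$$\vartheta\text{ minimizes }\chi(\theta)-\mu\theta_0-\tau_n'\theta\text{ over }\mathcal O,\quad\text{for some }\tau_n=O(\delta^{0.9}).\tag{A.10}$$

If $q=1$, then by (A.6) the approximation of $\partial_s\Phi$ still holds for $s\ge2$, but the error for $s=1$ is too large. We remove it by rescaling. Define $\varsigma$ by

$$\varsigma^{5/2}=V\vartheta_1^{-3/2}/\{4(A\vartheta)_1\}.$$

Then $\partial_1\chi(\varsigma\vartheta)=0$, and $\varsigma\to1$ because $\partial_1\chi(\theta^0)=0$. For $s\ne1$ the function $\partial_s\chi$ is linear, so $\partial_s\chi(\varsigma\vartheta)=\varsigma\,\partial_s\chi(\vartheta)$. Hence (A.9) and (A.10) hold for $(\varsigma\vartheta,\varsigma\mu)$. We make this replacement, which does not affect the limit to be proved.

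*Step 5: solving the program.* Compare $\vartheta$ with $\theta^0$ in (A.10). Since $H$ is positive definite, $|\vartheta-\theta^0|\le C(\mu+\delta^{0.9})$. By (A.9), $\delta^2/\mu^2\le C(\mu+\delta^{0.9})$. This forces $\delta^{2/3}=O(\mu)$. Thus $\tau_n=o(\mu)$, and $t_n=(\vartheta-\theta^0)/\mu$ is bounded.

Next compare $\vartheta$ with $\theta^0+\mu t$, for fixed $t\in\mathcal C$. Taylor's formula gives

$$\mu^{-1}t_n'\nabla\chi(\theta^0)+\tfrac12t_n'Ht_n-t_{n0}\le\tfrac12t'Ht-t_0+o(1).$$

The first term is non-negative. So every limit point of $t_n$ lies in $\mathcal C$ and minimizes $\frac12t'Ht-t_0$ there. For given $t_0\ge0$ the minimum is $\frac12\Delta t_0^2-t_0$. Hence $\vartheta_0/\mu\to1/\Delta$. With (A.9) this yields $\vartheta_0^{3/2}\sim\delta\omega/(2\Delta)$, as required. □

It remains to prove (A.4)–(A.6). The lemmas below assume Conditions 1–3. Put $\sigma_0(x)=\int F(1-F)M\,dy$ and, in case (b), $\sigma_1(x)=C_w\int F_0M\,dy$. These functions and $B_0$ are Lipschitz in $x^c$.

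**Lemma A.1.** *In case (b), for $k=0,1$, and for $k=2$ under Condition 4,*

$$D_0^k(g-h_0^2B_0)=O(h_0^3),\qquad D_0^k(\sigma^2-\sigma_0+h_0\sigma_1)=O(h_0^2).$$

*The function $D_0^k(\eta_j-\xi_j)$ is bounded. Its inner product with a bounded function is $O(h_0)$. Its inner product with a function $\psi\prec b$ determined by the covariates is $\prec bh_0$.*

*In case (c), $D(g-\lambda_0B_0)=O(\zeta^2)$, while $D(\sigma^2-\sigma_0)$ and $D(\eta_j-\xi_j)$ are $O(\zeta)$. In case (a), $g=0$, $\sigma^2=\sigma_0$ and $\eta_j=\xi_j$.*

*Proof.* In case (b), integration by parts gives

$$E[G_j|x]=\int F(y-h_0v|x)w(v)\,dv,\qquad E[G_j^2|x]=2\int F(y-h_0v|x)G(v)w(v)\,dv.$$

Both have three bounded derivatives in $h_0$. Taylor's formula, applied to them and to their derivatives, gives the first two claims.

Since $D_0G_j=-\frac12vw(v)$ at $v=(y-y_j)/h_0$, we have

$$|D_0^k(\eta_j-\xi_j)(y)|\le C\,\mathbf I(|y-y_j|\le h_0)+Ch_0^2.$$

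This gives the claim for bounded functions. For $\psi$, Hölder's inequality and $P(|y-y_j|\le h_0\mid x_1,\dots,x_n)\le Ch_0$ give

$$E\Big(\int_{|y-y_j|\le h_0}|\psi|M\,dy\Big)^p\le(Ch_0)^{p-1}\cdot Ch_0\int E|\psi(y)|^pM(y)\,dy.$$

In case (c), $G_j$ is a polynomial in $\lambda_0$ with constant term $\mathbf I_j$, and $D_0=\delta^2\partial/\partial\lambda_0$. Case (a) is immediate. □

Define

$$b_i=\sum_jp_{ij}\{F_j-F_i+g(x_j)\},\qquad v_i=\sum_jp_{ij}^2\sigma^2(x_j),\qquad \bar b_j=\sum_i\mathcal M_ip_{ij}b_i.$$

**Lemma A.2.** *We have $D\{\hat f_i-f(x_i)\}\prec a$ and*

$$D\{b_i-\beta(x_i)\}\prec a\bar a,\qquad D\Big\{v_i-\frac{\nu_0(\sigma_0-h_0\sigma_1)(x_i)}{Nf(x_i)}\Big\}\prec\frac{\bar a}N.$$

*Under Condition 4, $D\{\bar b_j-\mathcal M_j\beta(x_j)\}\prec a\bar a$. For a response derivative, the bounds for $b_i$ and $\bar b_j$ gain a factor $\theta_0$, and the bound for $v_i$ gains a factor $h_0$.*

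*Proof.* The conditional mean of $\sum_jk_{ij}(F_j-F_i)$ given $x_i$ is

$$\sum_z\prod_s\lambda_s^{\ell_s(z_s,x^d_{is})}\int\{F(y|x_i^c+hv,z)-F_i(y)\}f(x_i^c+hv,z)W(v)\,dv.$$

Expand the term $z=x_i^d$ to second order in $h$. The $k$th derivatives of the remainder are $O(|h|^{3-k})$ for $k\le2$. Expand the terms linear in $\lambda$ to order zero in $h$. The remaining terms are $O(\zeta^2)$.

On $\Theta$ we have $D_s=(2\theta_s)^{-1}h_s\,\partial/\partial h_s$ for $1\le s\le q$, and $D_{q+s}=\delta^2\partial/\partial\lambda_s$. These operators preserve the orders just listed. So the mean is $f(x_i)\delta^2\sum_{s\ge1}\theta_sB_s(\cdot|x_i)$, with a remainder that is $O(\zeta^{3/2})$ after applying $D$. Each differentiated summand is $O(\zeta^{1/2}\iota_{ij}/N)$, so by (A.2) the centred sum is $\prec\zeta^{1/2}N^{-1/2}$.

The same argument, followed by the chain rule for the last quantity, shows that

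$$D\{\hat f_i-f(x_i)\},\qquad D\Big\{N\sum_jk_{ij}^2-\nu_0f(x_i)\Big\},\qquad D\{\phi(\hat f_i)-1/f(x_i)\}$$

are all $\prec a$. By Lemma A.1, (A.1) and Lipschitz continuity,

$$D\big[k_{ij}\{g(x_j)-\delta^2\theta_0B_0(\cdot|x_i)\}\big]=O(\zeta^{3/2}\iota_{ij}/N),$$

$$D\big[k_{ij}^2\{\sigma^2(x_j)-(\sigma_0-h_0\sigma_1)(x_i)\}\big]=O(\zeta^{1/2}\iota_{ij}/N^2).$$

For a response derivative these gain factors $\theta_0$ and $h_0$, respectively, because $k_{ij}$ and $\sigma_0$ do not depend on $h_0$. Summing over $j$ and multiplying by $\phi(\hat f_i)$ or its square proves the claims for $b_i$ and $v_i$.

Finally, $\bar b_j=\sum_ik_{ij}\mathcal M_i\phi(\hat f_i)b_i$. Under Condition 4 the functions $\mathcal MB_s/f$, extended by zero, are Lipschitz in $x^c$. Replace $\mathcal M_i\phi(\hat f_i)b_i$ first by $(\mathcal M\beta/f)(x_i)$ and then by $(\mathcal M\beta/f)(x_j)$. Then replace $\sum_ik_{ij}=\hat f_j$ by $f(x_j)$. After applying $D$, each replacement costs $\prec a\bar a$, with an extra factor $\theta_0$ for a response derivative. □

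**Lemma A.3.** *The bounds (A.4)–(A.6) hold, as do their supremum forms.*

*Proof.* Put $P_{jl}=\sum_i\mathcal M_ip_{ij}p_{il}$. Since $e_i=b_i+\sum_jp_{ij}\eta_j$, we have $T=T_1+\dots+T_5$, where

$$\begin{aligned}
T_1&=\frac1n\sum_i\mathcal M_i(\|b_i\|^2+v_i),& T_2&=\frac1n\sum_jP_{jj}\{\|\eta_j\|^2-\sigma^2(x_j)\},\\
T_3&=\frac2n\sum_j\langle\bar b_j-\mathcal M_jb_j,\xi_j\rangle,& T_4&=\frac2n\sum_j\langle\bar b_j,\eta_j-\xi_j\rangle,
\end{aligned}$$

$$T_5=\frac1n\sum_{j\ne l}\{P_{jl}\langle\eta_j,\eta_l\rangle-2\mathcal M_jp_{jl}\langle\xi_j,\eta_l\rangle\}.$$

Given the covariates, $T_2,\dots,T_5$ have mean zero. Hence $ET=ET_1$. Since $1/N=\delta^4\Pi\,n/(n-1)$, Lemma A.2 gives the non-random bounds in (A.4) and (A.5).

We claim that $n^{1/2}D(T_k-ET_k)$ is $\prec$ the corresponding entry below.

| Term | General $D$ | Response derivative |
|---|---|---|
| $T_1$ | $a\bar a$ | $a\bar a(\theta_0+h_0)$ |
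| $T_2$ | $N^{-1}$ | $N^{-1}h_0$ |
| $T_3$ | $a$ | $a\theta_0$ |
| $T_3$ under Condition 4 | $a\bar a$ | $a\bar a\theta_0$ |
| $T_4$ | $a\bar a$ | $ah_0$ |
| $T_5$ | $N^{-1/2}$ | $N^{-1/2}h_0$ |

*The term $T_1$.* Replace $x_k$ by an independent copy. The differentiated summand with $i=k$ changes by $\prec a^2$. The number of other summands affected is $\prec N$.

In each of those, $D\hat f_i$ changes by $O(1/N)$, and $D\sum_jk_{ij}\{F_j-F_i+g(x_j)\}$ changes by $O(\zeta^{1/2}/N)$. The sum $D\sum_jk_{ij}^2\sigma^2(x_j)$ changes by $O(N^{-2})$. So $Db_i$, which is $\prec a$, changes by $\prec\bar a/N$, and $Dv_i$ changes by $\prec N^{-2}$. A response derivative acts on $g$ or $\sigma^2$, and multiplies the bounds for $b_i$ by $\theta_0$ and those for $v_i$ by $h_0$. Thus $DT_1$ changes by $\prec a\bar am_D/n$, and the resampling form of (A.3) applies.

*The terms $T_2,T_3,T_4$.* By (A.1) and (A.2), $\mathcal M_i|Dp_{ij}|\le L\iota_{ij}/N$ with a single variable $L\prec1$. Hence $DP_{jl}\prec1/N$ and $D\bar b_j\prec a$, the latter with an extra factor $\theta_0$ for a response derivative. Given the covariates, the summands are independent and centred. Apply (A.3), bounding each summand by Lemmas A.1 and A.2.

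Under Condition 4, $\bar b_j$ and $\mathcal M_jb_j$ have the same leading term, which gives the improved row for $T_3$. This kind of cancellation is familiar from density cross-validation (Scott & Terrell (1987)).

*The term $T_5$.* The coefficients and their derivatives are $\prec1/N$. They vanish unless $|x_{js}^c-x_{ls}^c|\le2h_s$ for all $s$, so the number of contributing pairs is $\prec nN$. The inner products are bounded and are centred in each of $y_j$ and $y_l$. The double-sum form of (A.3), applied given the covariates, yields $DT_5\prec(nN)^{-1/2}$.

A response derivative makes each inner product $O(h_0)$, by Lemma A.1. A derivative in a discrete coordinate supplies a factor $\delta^2$, by (A.1) or Lemma A.1.

This proves the table. On $\Theta$ we have

$$\delta(\theta_0+h_0)=h_0(\theta_0^{1/2}+\delta)=O(h_0).\tag{A.11}$$

The remaining bounds in (A.4)–(A.6) follow.

*Suprema.* All the functions concerned are Hölder in $\gamma$, with a fixed exponent and a non-random constant at most $n^C$. Here we use $h_s\ge1/n$ for $s\ge1$, and $h_0\ge n^{-2}$ for response derivatives. The right-hand sides have the same property and are at least $n^{-C}$. Each supremum is therefore within $o(1)$ of a maximum over a net of polynomial size, and such maxima preserve $\prec$. □

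## Appendix B: Proofs of Theorems 3.1 and 4.1 and Proposition 5.1

**Proof of Theorem 3.1.** We linearize the first-order conditions, as in Härdle et al. (1988). Put $z=\hat\theta-\theta^\dagger$.

For a discrete coordinate outside $J$, (A.5) gives $\partial_s\Phi(\vartheta)\to\partial_s\chi(\theta^0)>0$. That coordinate is thus zero in both $\hat\theta$ and $\theta^\dagger$, with probability tending to one. Every other coordinate is positive in both, by Condition 5 and Step 2 above. For those coordinates,

$$(\bar Hz)_s=-\partial_s\mathcal E(\theta^\dagger)+O(n^{-2}),\tag{B.1}$$

where $\bar H$ is the average of $\nabla^2\hat\Psi$ over the segment from $\theta^\dagger$ to $\hat\theta$.

*Cases (a), (c) and regime I.* By (A.5), $\bar H\xrightarrow{p}H$. By (A.6) and Lemma B.1(i) below, $\epsilon^{-1}\nabla_J\mathcal E(\theta^\dagger)\xrightarrow{d}Z$. This proves (i), and the delta method gives (iii) in regime I.

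*Regimes II and III.* Now put $\mu=\delta\omega/\{2(\theta_0^\dagger)^{1/2}\}$. By Theorem 2.2, on the segment $\theta_0/\theta_0^\dagger\xrightarrow{p}1$ and $\theta_0=O_p(\delta^{2/3})$. By (A.5), (A.6) and (A.11), every response derivative of $\hat\Psi-\chi+h_0\Omega\Pi$ is $o_p(h_0)$ there.

Use $h_0=\delta\theta_0^{1/2}$, $\partial_0=\theta_0^{-1}D_0$ and $\partial_0^2=\theta_0^{-2}(D_0^2-D_0)$, and note that $\partial_0\partial_s\chi$ is constant. For $s,t\ge1$ we obtain

$$\bar H_{00}=H_{00}+\frac{\mu}{2\theta_0^\dagger}\{1+o_p(1)\},\quad \bar H_{0s}=H_{0s}+\mu\{\pi_s+o_p(1)\},\quad \bar H_{st}=H_{st}+o_p(1).\tag{B.2}$$

Lemma B.1(ii) gives $\partial_0\mathcal E(\theta^\dagger)=o_p(\epsilon\mu)$. The other components of the gradient behave as before.

In regime III, $\mu\to\rho$ and $\theta_0^\dagger\to0$. In the unknowns $(z_0/\theta_0^\dagger,z_J)$, the matrix of (B.1) has an invertible block-triangular limit. Its rows in $J$ give $\epsilon^{-1}z_J\xrightarrow{d}U$. Row $0$ gives

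$$\frac{\rho z_0}{2\theta_0^\dagger}+\sum_{s\in J}(H_{0s}+\rho\pi_s)z_s=o_p(\epsilon).$$

Since $\hat h_0/h_0^\dagger-1=\{1+o_p(1)\}z_0/(2\theta_0^\dagger)$, claim (iii) follows.

In regime II, $\mu\to0$ and $\mu/\theta_0^\dagger\to\Delta$. So $\bar H_{JJ}\xrightarrow{p}\tilde H$, which proves (i). Dividing $z_0$ by $2\theta_0^\dagger\sim2\{\delta\omega/(2\Delta)\}^{2/3}$ proves (iii) for $q\ge2$.

*Regime II with $q=1$.* In every case and for every $q$,

$$(H\theta^0)_s=2(A\theta^0)_s=\partial_s\chi(\theta^0)=0\qquad\text{for }s\in J\setminus\{1,\dots,q\}.\tag{B.3}$$

Let $q=1$ and $J_1=J\setminus\{1\}$. Write $z=(z_1/\theta_1^0)\theta^0+t$. Then $t$ is supported on $J_1$ and $t_0=z_0$.

For a discrete coordinate $s\in J_1$ and any $k\ge1$, (A.5) and (A.6) give $\bar H_{sk}-H_{sk}=O_p(\delta^{0.9})$ and $\partial_s\mathcal E=O_p(\epsilon\delta^{0.9})$. Here $\delta^{0.9}=o(\mu)$, so $(\bar H\theta^0)_s=o_p(\mu)$ by (B.3). By (B.2) and (B.3), $(\bar H\theta^0)_0=\mu\{\frac12+o_p(1)\}$. Since $z_1=O_p(\epsilon)$, the rows of (B.1) in $J_1$ become

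$$\{\tilde H_{J_1J_1}+o_p(1)\}\,t=-\mu\pi_1z_1\mathbf e_0+o_p(\epsilon\mu).$$

Under Condition 5, $\Delta$ is the minimum of $t'Ht$ over vectors supported on $J$ with $t_0=1$. By (B.3), $\theta^0$ is $H$-orthogonal to all vectors supported on $J_1$. Since $\theta_0^0=0$, the minimum is unchanged when $J$ is replaced by $J_1$. Therefore $(\tilde H_{J_1J_1}^{-1})_{00}=2/(3\Delta)$, and

$$z_0/(2\theta_0^\dagger)=-\pi_1z_1/3+o_p(\epsilon).$$

*Positive variances.* By Lemma B.1, $\Sigma$ is positive definite. By (B.3), $\tilde H\theta_J^0$ is supported on $\{1,\dots,q\}$, so $\theta_J^0$ lies in the support of $U$. At $\theta_J^0$ the three linear forms in (iii) equal $\frac12$, $-\frac16$ and $-(1+q/2)$, none of which is zero.

*The excess risk.* We have $\inf R=\delta^4\Psi(\theta^\dagger)+O(n^{-10})$ and $z'\nabla\Psi(\theta^\dagger)=O(n^{-2})$. The expansions of $\bar H$ above also hold for $\nabla^2\Psi$ along the segment. In regime III the quadratic terms involving $z_0$ are $O_p(\epsilon^2\delta^2)$. Taylor's formula therefore gives

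$$\Psi(\hat\theta)-\Psi(\theta^\dagger)=\tfrac12z_J'\tilde Hz_J+o_p(\epsilon^2).$$

Since $\delta^4\epsilon^2=1/n$ and $U\ne0$ almost surely, (ii) follows. □

**Lemma B.1.** *Assume Conditions 1–4, and let $\theta\to\theta^0$ be a non-random sequence in $\Theta$.*

*(i) $\epsilon^{-1}(\partial_s\mathcal E(\theta))_{1\le s\le q}\xrightarrow{d}N(0,\Sigma)$, and $\Sigma$ is positive definite.*

*(ii) In case (b), if $0<\theta_0=O(\delta^{2/3})$, then $D_0\mathcal E(\theta)=o_p(\epsilon h_0)$.*

*Proof.* (i) By the table in Lemma A.3, $T_1,\dots,T_4$ contribute $\prec\epsilon\delta$. Replacing $\eta$ by $\xi$ in $T_5$ changes each inner product by $O(\delta)$, so it also costs $\prec\epsilon\delta$.

In $P_{jl}=\sum_i\mathcal M_i\phi(\hat f_i)^2k_{ij}k_{il}$, discard the terms with unequal discrete components, and replace $\mathcal M_i\phi(\hat f_i)^2$ by $(\mathcal M/f^2)(x_j)$. Then replace the sum by its mean given $x_j,x_l$, using (A.2). In the resulting integral, replace $f$ by $f(x_j)$. Each step has error $\prec\delta/N$, also after applying $D_s$. Thus $D_s(P_{jl}-2\mathcal M_jp_{jl})$ is within $\prec\delta/N$ of

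$$D_s\Big[\frac{\mathcal M_j}{Nf(x_j)}\,\mathsf K\Big(\frac{x_l^c-x_j^c}h\Big)\mathbf I(x_j^d=x_l^d)\Big].$$

The error is non-zero for $\prec nN$ pairs, so by (A.3) it contributes $\prec\epsilon\delta$. Differentiating the last display gives

$$\partial_s\mathcal E=-\frac{\delta^{-4}}{2\theta_snN}\sum_{j\ne l}\frac{\mathcal M_j}{f(x_j)}\mathsf K_s\Big(\frac{x_l^c-x_j^c}h\Big)\mathbf I(x_j^d=x_l^d)\langle\xi_j,\xi_l\rangle+o_p(\epsilon).\tag{B.4}$$

Each $\mathsf K_s$ is even. By a change of variables, the covariance of the double sums for indices $s$ and $t$ is

$$2n^2h_1\cdots h_q\Big\{\Lambda\int\mathsf K_s\mathsf K_t+o(1)\Big\}.$$

Since $h_1\cdots h_q/N^2\sim\Pi\delta^8\epsilon^2$, this yields $\Sigma$.

We have $\Lambda>0$ because $V>0$: a covariance operator with positive trace has positive Hilbert–Schmidt norm. On the $s$th coordinate axis, the Fourier transform of $\sum_k\alpha_k\mathsf K_k$ is $-\alpha_st(\hat w^2-2\hat w)'(t)$, where $\hat w$ is the transform of $w$. It vanishes identically only if $\alpha_s=0$. So $\Sigma$ is positive definite.

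For normality we use Theorem 1 of Hall (1984). Let $Q_{jl}$ be a symmetric, square-integrable kernel of i.i.d. observations, centred in each argument and possibly depending on $n$. Put $\bar Q_{12}=E[Q_{13}Q_{23}\mid\text{observations }1,2]$. The theorem states that $\sum_{j<l}Q_{jl}$ is asymptotically normal with variance $\frac12n^2EQ_{12}^2$, provided

$$\{E\bar Q_{12}^2+n^{-1}EQ_{12}^4\}/(EQ_{12}^2)^2\to0.$$

Symmetrize any non-zero linear combination of the double sums in (B.4). Its kernel is bounded, and vanishes unless the two continuous covariates are within $O(\delta)$ of each other and of the projection of $S$. Thus $EQ_{12}^2\asymp\delta^q$, $EQ_{12}^4=O(\delta^q)$ and $E\bar Q_{12}^2=O(\delta^{3q})$. The ratio is $O(\delta^q+1/N)$, and the Cramér–Wold device gives (i).

(ii) By the table and (A.11), $T_1,T_2,T_3$ contribute $\prec\epsilon h_0\delta^{1/3}$. In $D_0T_4$, the terms containing $D_0\bar b_j$ contribute $\prec\epsilon h_0\theta_0$. In the other terms, replacing $\bar b_j$ by $\mathcal M_j\beta(x_j)$ costs $\prec\epsilon h_0\delta$.

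What remains of $D_0T_4$ and $D_0T_5$ involves only inner products $\langle\psi,D_0\eta_j\rangle$, where $\psi$ is $B_s(\cdot|x_j)$, $\xi_l$ or $\eta_l$ with $l\ne j$. In each case $\psi M$ is bounded and has bounded variation, uniformly. For $B_s$ this uses its Lipschitz continuity in $y$ and the integrability of $M$.

Since $\int vw=0$, we have $\langle\psi,D_0G_j\rangle=-\frac12\Xi(y_j)$, where

$$\Xi(t)=h_0\int\{(\psi M)(t+h_0v)-(\psi M)(t)\}\,vw(v)\,dv.$$

Here $\sup|\Xi|=O(h_0)$ and $\int|\Xi|=O(h_0^2)$. The conditional density of $y_j$ is bounded, and $D_0g=O(h_0^2)$. So, given the covariates, $\langle\psi,D_0\eta_j\rangle$ has second moment $O(h_0^3)$. Repeat the bounds for $T_4$ and $T_5$ with $p=2$. The remaining contribution has $L^2$ norm at most $n^{o(1)}\epsilon h_0^{3/2}=o(\epsilon h_0)$. □

**Proof of Theorem 4.1.** Put $\theta_0=h_0|h_0|/\delta^2$. Changing the sign of $h_0$ changes the signs of $g$ and $\eta_j-\xi_j$. Hence $g=\delta^2\theta_0B_0+O(|h_0|^3)$ and $\sigma^2=\sigma_0+O(|h_0|)$. The inner-product bounds of Lemma A.1 hold with $|h_0|$, and $T$ remains bounded and Lipschitz in $h_0$. These are the only properties of $G_j$ used to prove (A.4), so (A.4) holds on the enlarged set.

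Positive definiteness of $A$ gives $\delta^4\chi\asymp a^2$ there, and so (A.7) holds there too. Hence $\delta^{-4}R(\hat\gamma^\pm)\xrightarrow{p}\chi^\pm$, while $\delta^{-4}\inf_{\Gamma_n}R\to\chi(\theta^0)$.

The inequality follows by minimizing $\chi(\theta^0+t\mathbf e_0)=\chi(\theta^0)+\rho t+A_{00}t^2$ over $t$. If $\rho=0$, then $\theta^0$ satisfies the Kuhn–Tucker conditions of the enlarged problem, and the limit is one.

For $q=1$ and $r=0$, the minimum of $A_{11}\theta_1^2+V\theta_1^{-1/2}$ is proportional to $A_{11}^{1/5}$. Minimizing first over real $\theta_0$ replaces $A_{11}$ by $A_{11}-A_{01}^2/A_{00}$. □

**Proof of Proposition 5.1.** (i) Here $B_0=\frac12\kappa_2\varphi'(y-m)$, $F_s=-m_s\varphi$ and $F_{ss}=m_s^2\varphi'-m_{ss}\varphi$. Since $\int\varphi\varphi'=0$,

$$\langle B_0,B_s\rangle=\tfrac14\kappa_2^2m_s^2\int\varphi'^2\ge0\qquad(1\le s\le q).$$

With $\tilde m=m(x^c,z)$, integration by parts gives

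$$\int\varphi'(y-m)\{F(y|x^c,z)-F(y|x)\}\,dy=\tfrac12\int\{\varphi(y-m)-\varphi(y-\tilde m)\}^2dy\ge0.$$

Thus $A_{0s}\ge0$ for every $s$. If $A_{01}=0$, then $m_1$, and hence $m_{11}$, vanishes almost everywhere on $\{\mathcal M>0\}$. That would give $A_{11}=0$, contrary to Condition 3. So $\rho\ge2A_{01}\theta_1^0>0$.

(ii) Put $z=(y-\alpha x)e^{x^2}$. Then $F_{00}=e^{2x^2}\varphi'(z)$ and

$$F_{11}=(2xz-\alpha e^{x^2})^2\varphi'(z)+\{(2+4x^2)z-4\alpha xe^{x^2}\}\varphi(z).$$

Using the symmetry of $\varphi$ and $\int z\varphi\varphi'=-\frac12\int\varphi^2$,

$$\langle F_{00},F_{11}\rangle=\alpha^2\|F_{00}\|^2+e^{x^2}\Big\{4x^2\int z^2\varphi'^2-(1+2x^2)\int\varphi^2\Big\}.$$

The expression in braces is negative near $x=0$, and $f$ is constant there. Hence $A_{01}=A_{00}(\alpha^2-\alpha_*^2)$ for some $\alpha_*>0$ that does not depend on $\alpha$.

At $x=0$ we have $F_{11}-\alpha^2F_{00}=2z\varphi(z)$. This is not a multiple of $\varphi'$, since $\varphi$ has compact support. By continuity $A$ is positive definite, and since $V>0$, Condition 3 holds. Finally, $\theta_0^0=\theta_1^0\max(0,-A_{01}/A_{00})$ and $\rho=2\theta_1^0\max(0,A_{01})$. The sign of $A_{01}$ therefore determines the regime. □
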